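# Macro Tables Are Learnable with One Redundant Move per Macro but Not with Two, Assuming Parity with Noise Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Serial Parsing learns a macro table by cutting a teacher's solutions where subgoals are first achieved. It was originally claimed to learn every macro table, and the guarantee was later restricted to tables whose macros stop as soon as they achieve their subgoals. This paper determines how far that restriction can be relaxed in serially decomposable domains with a single goal, a known feature ordering, and polynomially many feature values. A table has *overshoot* at most $r$ if no macro continues for more than $r$ moves after first achieving its subgoal. Overshoot 1 already defeats Serial Parsing, but we give another algorithm that learns all such tables in polynomial time under every problem distribution. For each fixed $r\ge1$, learning to reproduce the teacher's solutions is equivalent to PAC learning branching programs of width $r+1$. If learning parity with noise is hard at every constant noise rate, then no polynomial-time learner exists for overshoot 2. This holds even when any correct solution is accepted, every state is solvable, and the examples are optimal solutions. Under an additional lattice assumption, overshoot 2 is also hard in totally decomposable domains with commuting, reversible operators.

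## 1 Introduction

A macro table compresses the solutions of exponentially many problems into polynomially many operator sequences [Korf, 1985]. Theorem 5 of [Tadepalli, 1991] states that such a table can be learned by observation. If a teacher solves problems with a macro table whose feature ordering is known, then an algorithm called Serial Parsing is said to recover an approximately correct problem solver in polynomial time.

The learner sees each solution as one unbroken sequence. Serial Parsing assumes that a macro ends at the first moment its subgoal holds. Nothing in the definition of a macro table requires this, since a macro may achieve its subgoal and then make a few more moves. The journal treatment [Tadepalli and Natarajan, 1996] excludes this possibility by admitting only *nonredundant* tables, in which no strict prefix of a macro achieves its subgoal. To our knowledge, that remains the strongest guarantee for learning macro tables from solved examples. It leaves open whether nonredundancy is needed by the problem or only by the algorithm.

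This paper shows that exactly one redundant move per macro can be tolerated, assuming that learning parity with noise (LPN) is hard at every constant noise rate.

| Moves allowed after the subgoal | Result |
|---|---|
| 0 | Serial Parsing succeeds [Tadepalli and Natarajan, 1996]. |
| 1 | Serial Parsing fails, but a new algorithm succeeds (Theorems 3 and 6). |
| 2 | Under the LPN assumption, every polynomial-time learner fails (Theorem 13). |

Thus the 1991 theorem is false as stated, and under the LPN assumption no change of algorithm can repair it.

The reason is that the teacher can use the boundaries between macros as a hidden memory. A boundary that may fall in any of $r+1$ places carries one of $r+1$ states from each macro to the next. Theorem 8 makes this exact: for fixed $r\ge 1$, imitating a teacher with overshoot $r$ is equivalent to learning a branching program of width $r+1$.

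The lower bound needs a further idea. In the original framework the learner knows the operators and may return any solution, so it need not imitate the teacher. We build domains in which the hidden memory decrypts information without which no solution can be found efficiently.

Section 2 gives the framework. Section 3 presents the counterexample and the new algorithm. Section 4 embeds branching programs in macro tables, and Section 5 proves the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2 Probably Approximately Correct Problem Solving

A *domain* has a set of states $S\subseteq\{0,\ldots,v-1\}^n$ and finitely many *operators*, which are total functions from $S$ to $S$. The coordinates of a state are its *features*. There is one goal state, and we rename values so that it is $(0,\ldots,0)$. A *word* is a sequence of operators, applied from left to right. It *solves* a state if it takes that state to the goal.

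All domains below are *serially decomposable*: for every $i$, the first $i$ features of $o(s)$ depend only on the operator $o$ and the first $i$ features of $s$. A domain is *totally decomposable* if each feature of $o(s)$ depends only on $o$ and the same feature of $s$.

The *level* of a non-goal state $s$ is the least $i$ with $s_i\ne0$, and its *cell* is the pair $(i,s_i)$. The goal has level $n+1$ and a cell of its own. There are at most $C=nv+1$ cells. A cell of level $i$ fixes the first $i$ features, which gives the following fact.

**Locality.** If a word is applied to a state in a non-goal cell $c$ of level $i$, then $c$ and the word determine whether the result has level greater than $i$. If it does not, they also determine its cell.

A *macro table* assigns words $M_c$ to non-goal cells $c$, so that $M_c$ raises the level of every state in $c$. As usual, a feature that already has its goal value needs no macro. The table is *complete* if every nonempty non-goal cell has a macro, in which case every state is solvable. The *teacher* repeatedly applies the macro of its current cell, and stops when it is at the goal and has no macro in progress.

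The learner receives $n$, $v$, programs for the operators, and parameters $\epsilon$ and $\delta$. It may draw *examples*. An example is a state drawn from an unknown distribution $P$, together with the teacher's solution. We assume that the teacher solves every state in the support of $P$.

**Definition 1** *An algorithm* learns *a class of domains and tables if, for every member of the class and every $P$, with probability at least $1-\delta$ it outputs a program that solves a state drawn from $P$ with probability at least $1-\epsilon$. The algorithm and its output must run in time polynomial in $n$, $v$, $1/\epsilon$, $1/\delta$, the size and running time of the operator programs, and the maximum length of an example. The algorithm learns* by imitation *if this holds when only the teacher's own solution is counted as correct.*

Learning is the criterion of [Tadepalli, 1991], and learning by imitation is the stricter criterion of [Tadepalli and Natarajan, 1996]. Our algorithm meets the stricter one, and our lower bound applies to the weaker one.

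**Definition 2** *The* head *of a macro $M_c$ is its shortest prefix that leads from $c$ to a level above that of $c$. The rest of the macro is its* tail. *The* overshoot *of a table is the length of its longest tail. An* early visit *of $M_c$ is a strict prefix that leads from $c$ to a level above that of $c$.*

By locality, these notions do not depend on the state chosen in $c$. The nonredundant tables are those of overshoot 0, or equivalently those with no early visits.

A *branching program* of width $W$ and length $N$ has maps $\pi_{k,0},\pi_{k,1}$ from $\{0,\ldots,W-1\}$ to itself, for $1\le k\le N$. On input $x\in\{0,1\}^N$ it computes
$$q_1=0,\qquad q_{k+1}=\pi_{k,x_k}(q_k),$$
and it accepts if $q_{N+1}=1$. *PAC learning* these programs means polynomial-time, distribution-free learning from random examples, with any polynomial-time hypothesis allowed.

## 3 Offset Parsing

Serial Parsing cuts an example at the first moment when feature 1 is correct, then at the first moment when features 1 and 2 are correct, and so on. It stores each segment in the cell where that segment starts. Its problem solver fails on reaching a cell with no stored macro. We first show that one redundant move is enough to mislead it.

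**Theorem 3** *There are a totally decomposable domain with 27 states, a complete table of overshoot 1, and a distribution for which every table produced by Serial Parsing has error at least $1/2$.*

**Proof:** The states are $\mathbb Z_3^3$. Operators $a$, $b$ and $c$ subtract 1 from the first, second and third feature respectively. The table is
$$M_{(1,1)}=a,\quad M_{(1,2)}=aab,\quad M_{(2,1)}=cb,\quad M_{(2,2)}=bb,\quad M_{(3,1)}=c,\quad M_{(3,2)}=cc.$$
Only $aab$ has a nonempty tail. Let $P$ be uniform on $x=(1,2,0)$ and $x'=(2,2,1)$. The teacher's solutions are $abb$ and $aabcb$.

From the first, Serial Parsing stores $a$ in cell $(1,1)$ and $bb$ in cell $(2,2)$. From the second, it stores $aa$ in cell $(1,2)$ and $bcb$ in cell $(2,2)$. It never stores anything in $(3,1)$ or $(3,2)$.

If cell $(2,2)$ holds $bb$, the solver takes $x'$ no further than $(0,0,1)$. If it holds $bcb$, the solver takes $x$ no further than $(0,0,2)$. If it is empty, both problems fail. •

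The segments found by Serial Parsing are nevertheless useful. Our algorithm, Offset Parsing, keeps all of them and learns which one comes next.

Fix a table of overshoot at most $r$, where $r\ge1$, and one of the teacher's solutions. Time is measured in moves. A *cut* is time 0 or a time at which a macro ends.

Put $p_1=0$, and let $p_{k+1}$ be the first time after $p_k$ at which the level exceeds the level at $p_k$. Stop at the index $m\le n+1$ for which the state at $p_m$ is the goal. Let $c_k$ be the cell at time $p_k$. Let $w_k$ be the word executed from $p_k$ to $p_{k+1}$, and let $w_m$ be the remainder of the solution. We call $\sigma_k=(c_k,w_k)$ the $k$th *piece*.

The learner can compute the pieces by running the operators. It cannot observe the *offset* $d_k$, which is the distance from $p_k$ to the first cut at or after $p_k$. Finally, put $k'=\max(1,k-r)$ and call $(\sigma_{k'},\ldots,\sigma_{k-1},c_k)$ the $k$th *context*.

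**Lemma 4** *The following hold for every solution. The set and the functions mentioned depend only on the domain and the table.*

(a) *$d_1=0$, and $d_k\le r$ for every $k$.*

(b) *Every piece belongs to a set of size at most $A=C(rC+1)$.*

(c) *For $k<m$, the offset $d_{k+1}$ is a function $\phi(\sigma_k,d_k)$.*

(d) *The piece $\sigma_k$ is a function $\psi$ of the $k$th context and $d_{k'}$.*

**Proof:** Let $\tau_k$ be the word executed from $p_k$ to the first cut at or after $p_k$, so that $d_k=|\tau_k|$.

(a) Time 0 is a cut. The level at $p_k$ exceeds the level at every earlier time. If $p_k$ lies strictly inside a macro, the head of that macro has therefore ended by time $p_k$. Hence $\tau_k$ is empty or is a suffix of a tail.

(b) By (a), there are at most $rC+1$ possible words $\tau_k$. It suffices to show that $\tau_k$ and $c_k$ determine $w_k$. From time $p_k$ the teacher executes $\tau_k$ and then consults its table. By locality, $c_k$ and the moves made so far determine each current cell until the level exceeds that of $c_k$, and they determine when this happens. If $c_k$ is the goal cell, then the whole state is known, and so is the remainder of the solution.

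(c) By locality, $\sigma_k$ determines the cell at each time in $[p_k,p_{k+1})$. The first cut at or after $p_k$ is $p_k+d_k$. If $t<p_{k+1}$ is a cut with cell $c$, then the next cut is $t+|M_c|$. Following the cuts in this way gives $d_{k+1}$.

(d) We have $p_{k'}+d_{k'}\le p_k$. This is clear if $k'=1$. Otherwise it follows from (a), since $r$ nonempty words lie between $p_{k'}$ and $p_k$. The context determines the cell at each time in $[p_{k'},p_k)$, so we can follow the cuts from $p_{k'}+d_{k'}$ as in (c). This identifies the macro in progress at $p_k$, if there is one, and how much of it remains. Thus we know $\tau_k$, and hence $\sigma_k$ by the proof of (b). •

Give the pieces distinct names in $\{0,\ldots,A-1\}$. For $1\le k\le n+1$, encode the history $(\sigma_1,\ldots,\sigma_{k-1},c_k)$ as a bit string $E_k$ with two parts.

- The first part has $n$ blocks of $A$ bits. For $j<k'$, block $j$ has a single 1, at the name of $\sigma_j$. The other blocks are zero.
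- The second part has one bit for each of the at most $C(A+1)^r$ possible contexts. It has a single 1, at the $k$th context.

For fixed $r$, the length of $E_k$ is polynomial in $n$ and $v$. Let $L_{k,b}$ be bit $b$ of the name of $\sigma_k$. If a solution has fewer than $k$ pieces, let $E_k$ be all zero and let $L_{k,b}=0$.

*The label $L_{k,b}$ is computed from $E_k$ by a branching program of width $r+1$.* Every 0 in the input leaves the program's state unchanged. A 1 at the name of $\sigma$ applies $\phi(\sigma,\cdot)$, so the state after the first part is $d_{k'}$. A 1 at a context maps the state to bit $b$ of the name of the piece given by $\psi$. Values of $\phi$ and $\psi$ that are never needed may be set arbitrarily.

Table 1 uses this observation. It calls a learner $B$ for branching programs of width $r+1$.

```
Input domain, ε, δ
J  := (n+1)⌈log₂ A⌉
m₂ := sample size of B for error ε/(2J) and confidence δ/(3J)
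θ  := min(ε/2, δ/(3m₂))
Draw ⌈(A/θ) ln(3A/δ)⌉ examples and name all their pieces
Draw m₂ new examples; abort if one has an unnamed piece
For each k ≤ n+1 and each bit position b
    Run B on the pairs (E_k, L_{k,b}) to obtain h_{k,b}
Output the following problem solver:
    For k := 1 to n+1
        Form E_k from the pieces chosen so far and the current cell
        Choose the piece whose name has bits h_{k,b}(E_k)
        Fail if it does not exist or has the wrong cell
        Apply its word; if its cell is the goal cell, stop
```

Table 1: Offset Parsing algorithm.

For $r=1$, a suitable $B$ is known. We include the short proof.

**Lemma 5** [Ergün *et al.*, 1995] *Branching programs of width 2 are PAC learnable.*

**Proof:** Over $\mathbb F_2$, each map has the form $\pi_{k,b}(q)=\alpha_{k,b}q+\beta_{k,b}$. If $k$ is the last layer with $\alpha_{k,x_k}=0$, the output is $\sum_{j\ge k}\beta_{j,x_j}$, which is an affine function of $x$. If there is no such layer, the sum starts at 1. The program is therefore a decision list whose tests are literals or the constant *true*, and whose outputs are affine functions.

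Given a sample, find a test that some remaining example satisfies, and such that the remaining examples satisfying it fit an affine function. Each test can be checked by Gaussian elimination. Append the test and the function to the hypothesis, remove those examples, and repeat. A suitable test always exists: take the first test in the target list that some remaining example satisfies.

No test is used twice, so the hypothesis has an $O(N^2)$-bit description. It is consistent with the sample, and $O((N^2+\ln(1/\delta))/\epsilon)$ examples therefore suffice [Blumer *et al.*, 1987]. •

**Theorem 6** *Offset Parsing learns the tables of overshoot at most 1 by imitation. Its number of examples is polynomial in $n$, $v$, $1/\epsilon$ and $1/\delta$ alone. More generally, for every fixed $r\ge1$, it learns the tables of overshoot at most $r$ by imitation if branching programs of width $r+1$ are PAC learnable.*

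**Proof:** By Lemma 5, it suffices to analyze the algorithm for a given $B$.

With probability at least $1-\delta/3$, the first sample contains every piece that occurs in a random example with probability at least $\theta/A$. Suppose it does. By Lemma 4(b), a random example then has an unnamed piece with probability at most $\theta$. The algorithm aborts with probability at most $m_2\theta\le\delta/3$.

For the analysis, give the unused names to the unseen pieces. Consider the ideal algorithm that uses this full naming and never aborts. Each of its $J$ calls to $B$ receives independent examples of a branching program of width $r+1$. With probability at least $1-\delta/3$, all $J$ hypotheses have error at most $\epsilon/(2J)$. Unless it aborts, the real algorithm produces the same hypotheses.

Suppose that a new problem has only named pieces and that no hypothesis errs on its true histories. By induction on $k$, the solver chooses exactly the teacher's pieces. Its error is thus at most $\theta+\epsilon/2\le\epsilon$.

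The sample sizes depend only on $n$, $v$, $\epsilon$ and $\delta$, and every step takes polynomial time. •

## 4 Branching Programs Inside Macro Tables

This section proves the converse of Theorem 6 and supplies two constructions for the lower bound.

Let $D_0$ be a *base* domain with a complete table of overshoot 0. A *transducer* is a branching program in which layer $k$ also emits a word $\omega_k(q_k)$ over the operators of $D_0$. Its *output* on $x$ is $\omega_1(q_1)\cdots\omega_N(q_N)$.

We attach a *front end* to $D_0$. This is a second domain whose features precede those of $D_0$. A state of the combined domain is a pair of states, and each operator acts only on its own half. The cells of $D_0$ keep their macros, which still have empty tails.

The first front end is a row of *dials*. It has $N$ features in $\mathbb Z_{2W+1}$, and operator $a_k$ subtracts 1 from dial $k$. For $x\in\{0,1\}^N$, let $X(x)$ be the state in which dial $k$ has value $W(x_k+1)$.

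**Lemma 7** *For every transducer of width $W$ and length $N$, the dials attached to $D_0$ have a complete table of overshoot at most $W-1$ with the following property. Whenever the output on $x$ solves $y$ in $D_0$, the teacher's solution of $(X(x),y)$ is*
$$\prod_{k=1}^N a_k^{\,W(x_k+1)-1}\;\omega_k(q_k)\;a_k. \tag{1}$$

**Proof:** Every $j\in\{1,\ldots,2W\}$ has a unique representation $j=W(b+1)-q$ with $b\in\{0,1\}$ and $0\le q<W$. Define
$$M_{(k,j)}=a_k^{\,j-1}\;\omega_k(q)\;a_k\;a_{k+1}^{\,\pi_{k,b}(q)},$$
omitting the last factor when $k=N$. Dial $k$ first reaches zero at the last $a_k$, and the earlier dials are untouched. So this is a valid macro whose tail has length at most $W-1$.

By induction, the $k$th macro starts with dial $k$ at $W(x_k+1)-q_k$. The previous macro ended with $q_k$ copies of $a_k$, so concatenating the macros gives (1). After the $N$th macro, both halves of the state are at their goals. •

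The essential feature of (1) is that it can be written down from $x$ and the emitted words. The states $q_k$ are not otherwise needed.

**Theorem 8** *For every fixed $r\ge1$, the tables of overshoot at most $r$ are learnable by imitation if and only if branching programs of width $r+1$ are PAC learnable.*

**Proof:** One direction is Theorem 6. For the other, let $D_0$ have one state and two identity operators, $e_0$ and $e_1$. Given a branching program of width $r+1$, add a last layer that reads a dummy 0. This layer emits $e_1$ in state 1 and $e_0$ otherwise. The other layers emit nothing.

Apply Lemma 7. The resulting domain does not depend on the program. By (1), a labeled example of the program can be converted into an example of the teacher. The label can also be read from the teacher's solution. An imitation learner therefore gives a PAC learner. •

Redundancy could also be measured by the number of early visits. With dials of width 3, a macro can have two of them. The second front end needs only one.

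Call a transducer of width 3 *restricted* if every layer map sends 2 to 1 and sends $\{0,1\}$ into $\{0,2\}$.

The *staircase* has features numbered $0,\ldots,3N$, and we number its levels in the same way. Each feature holds a pair consisting of a *tag* in $\{0,\ldots,5\}$ and a *bit*. Its goal value is $(0,0)$. For $1\le k\le N$, define five *positions* $(k,1),\ldots,(k,5)$, with respective *heights*
$$3k,\qquad 3k-3,\qquad 3k-2,\qquad 3k,\qquad 3k-1.$$

If position $(k,j)$ has height $i$, operator $o_{k,j}$ sets every feature before $i$ to $(0,0)$ and sets the tag of feature $i$ to $j$. It changes nothing else. One more operator, *clear*, sets all staircase features to $(0,0)$.

To form $X(x)$, set feature $3k$ to $(0,x_k)$ for $1\le k\le N$, set the others to $(0,0)$, and apply $o_{1,1}$.

**Lemma 9** *For every restricted transducer, the staircase attached to $D_0$ has a complete table of overshoot at most 2 in which every macro has at most one early visit. Whenever the output on $x$ solves $y$ in $D_0$, the teacher's solution of $(X(x),y)$ is*
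$$o_{1,2}o_{1,3}o_{1,4}o_{1,5}\,\omega_1(q_1)\;\;o_{2,1}\cdots o_{2,5}\,\omega_2(q_2)\;\cdots\;o_{N,1}\cdots o_{N,5}\,\omega_N(q_N)\;\mathit{clear}. \tag{2}$$

**Proof:** After $o_{k,j}$, the level is the height of $(k,j)$ and the tag at that level is $j$. The cell therefore identifies the position. We let the positions $(k,1)$, $(k,4)$ and $(k,5)$ represent the states $q=0$, 1 and 2 of layer $k$.

The macro at a position executes the operators of the subsequent positions in order, up to and including its destination in Table 2. Here $b$ is the bit in the current cell. A macro starting at a position that represents $q$ also emits $\omega_k(q)$, immediately before $o_{k+1,1}$.

| Start | Height | Destination | Early visit |
|---|---|---|---|
| $(k,1)$ or $(k,4)$, if $\pi_{k,b}(q)=0$ | $3k$ | $(k+1,1)$ | none |
| $(k,1)$ or $(k,4)$, if $\pi_{k,b}(q)=2$ | $3k$ | $(k+1,3)$ | at $(k+1,1)$ |
| $(k,2)$ | $3k-3$ | $(k,4)$ | at $(k,3)$ |
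| $(k,3)$ | $3k-2$ | $(k,5)$ | at $(k,4)$ |
| $(k,5)$ | $3k-1$ | $(k+1,2)$ | at $(k+1,1)$ |

Table 2: Macros of the staircase.

For $k=N$, the macros at the three representing positions instead continue through position $(N,5)$, emit $\omega_N(q)$, and end with *clear*. They have no early visits. Every other staircase cell has the macro *clear*.

Comparing heights shows that each destination is higher than its start, and that the early visits are exactly those listed. In the second row, note that $(k+1,2)$ has height $3k$ and so is not a visit. An emitted word leaves the level at $3k-1$, so it adds no visits. The tail has length 2 in the second row and at most 1 elsewhere.

Starting from $X(x)$, the bit of feature $3k$ remains $x_k$ until $o_{k+1,1}$ or *clear* is applied. Thus the macros at $(k,1)$ and $(k,4)$ read $b=x_k$. If the next state is 0, the teacher moves directly to $(k+1,1)$. If it is 2, the teacher moves through $(k+1,3)$ to $(k+1,5)$. From state 2, the teacher moves through $(k+1,2)$ to $(k+1,4)$, which represents state 1. It therefore follows the transducer and produces (2). •

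## 5 The Lower Bound

Theorem 8 does not prevent a learner from finding its own solutions. Indeed, the dials can be solved without any examples. We now choose base domains that remove this possibility.

Throughout, $\kappa$ is a security parameter, and *efficient* means probabilistic polynomial time. We use two assumptions.

**LPN.** Let $\xi\in\mathbb F_2^\kappa$ be a uniformly random key. A sample is $(a,\langle a,\xi\rangle+e)$, where $a$ is uniform in $\mathbb F_2^\kappa$ and $e=1$ with probability $\eta$, independently. For every constant $\eta\in(0,1/2)$, no efficient algorithm distinguishes polynomially many samples from uniform strings with non-negligible advantage.

This assumption is equivalent to the hardness of recovering the key, and it implies that one-way functions exist [Blum *et al.*, 1993; Katz *et al.*, 2010].

**SIS (short integer solution).** Let $Q$ be the product of the first $\kappa$ primes, let $G=\mathbb Z_Q^\kappa$, and let $h=2\lceil\log_2|G|\rceil$. Choose $g_1,\ldots,g_h$ uniformly from $G$. For every polynomial $\beta$, no efficient algorithm finds, with non-negligible probability, a nonzero $z\in\mathbb Z^h$ with $\sum_jz_jg_j=0$ and $\|z\|_1\le\beta(\kappa)$.

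This assumption follows from the worst-case hardness of approximating the shortest independent vectors problem within every polynomial factor [Ajtai, 1996; Micciancio and Regev, 2007]. It is used only in Lemma 11(b) and Theorem 13(c).

**Definition 10** *A* lock *is an efficiently generated random domain $D_0$, together with a number $h$ polynomial in $\kappa$, words $\omega(j,b)$ for $1\le j\le h$ and $b\in\{0,1\}$, and an efficiently computable map from $u\in\{0,1\}^h$ to states $y(u)$. We require the following.*

1. *The word $\omega(1,u_1)\cdots\omega(h,u_h)$ solves $y(u)$.*
2. *Except with negligible probability, $D_0$ has a complete table of overshoot 0 whose macros have length bounded by a fixed polynomial.*
3. *For uniform $u$, no efficient algorithm given the lock and $y(u)$ outputs a solution of $y(u)$ with non-negligible probability.*

**Lemma 11** (a) *If one-way functions exist, there is a lock with at most 3 values per feature in which the words of condition 1 are shortest solutions.*

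(b) *Under SIS, there is a totally decomposable lock whose operators are commuting permutations, closed under inverses, and whose features have at most $\kappa^2$ values.*

**Proof:** (a) Let $F$ be a one-way function whose output length depends only on its input length. Choose a uniform $u^*\in\{0,1\}^\kappa$ and put $y^*=F(u^*)$. The specification contains $y^*$ but not $u^*$. The features, in order, are:

- a *register* of $\kappa$ entries, each blank or holding a bit;
- a *challenge*, with one binary feature for each output bit of $F$;
- a *status* in $\{0,1,2\}$.

The goal has a blank register, a zero challenge and status 0. Operator *write*$(j,b)$ puts $b$ in register entry $j$. Operator *check* blanks the register and zeroes the challenge. It sets the status to 0 in the following cases, and to 2 otherwise:

- the status was 0;
- the status was 1, and the register held a full string whose image under $F$ was the challenge;
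- the status was 2, and the register held a full string whose image under $F$ was $y^*$.

This domain is serially decomposable. Let $h=\kappa$, and let $y(u)$ have a blank register, challenge $F(u)$ and status 1. Let $\omega(j,b)$ be *write*$(j,b)$, followed by *check* when $j=h$. Condition 1 holds. Every solution of $y(u)$ needs $\kappa$ writes and a check, so these solutions are shortest.

For condition 2, give every register cell and challenge cell the macro *check*. For status 2, write $u^*$ and then check. For status 1, first check, which makes the status 2, and then do the same. All tails are empty.

For condition 3, run a solution until the status first becomes 0. Just before that move, the register holds a preimage of $F(u)$ or of $y^*$. These are independent images of uniform strings. An inverter that places its input in one of the two roles at random thus succeeds with at least half the solver's probability.

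(b) The states are the elements of $G$. By the Chinese Remainder Theorem, we represent a state by the $\kappa^2$ residues of its coordinates modulo the primes. The operators add $g_j$ or $-g_j$. This domain has the stated structure. Put $y(u)=-\sum_ju_jg_j$. Let $\omega(j,1)$ add $g_j$, and let $\omega(j,0)$ be empty. Condition 1 is immediate.

Let $\rho$ be the probability that two independent uniform strings $u,u'$ have the same subset sum. It is a function of the $g_j$, and $\rho\ge1/|G|$. For $u\ne u'$, the difference of the sums is uniform in $G$, because some coefficient is $\pm1$. Hence
$$\mathbb E\big[\rho-1/|G|\big]\le2^{-h}.$$

If the subset sums cover at most half of $G$, then $\rho\ge2/|G|$. By Markov's inequality, this has probability at most $|G|2^{-h}\le1/|G|$. Otherwise every element of $G$ is a difference of two subset sums, so every state has a solution of length at most $2h$. For each cell, take such a solution of one of its states, and keep the shortest prefix that raises the level. By locality, this gives condition 2.

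An efficiently found solution of $y(u)$ has polynomial length. Its net operator counts form a vector $z$ with $\sum_j(z_j-u_j)g_j=0$. The solver sees only one of $|G|$ possible states $y(u)$, so $z=u$ with probability at most $|G|/2^h$. In every other case, $z-u$ solves SIS. This gives condition 3. •

The teacher will open a lock by decrypting $u$ from the state of the front end. Let $\mu=2\lceil\log_2\kappa\rceil+1$. To *encrypt* a bit $b$, take $\mu$ fresh LPN samples and add $b$ to the last coordinate of each. This gives vectors $\zeta_1,\ldots,\zeta_\mu\in\mathbb F_2^{\kappa+1}$. To *decrypt*, take the majority of the bits $\langle\zeta_i,(\xi,1)\rangle=b+e_i$. For $\eta\le1/4$, decryption is wrong with probability at most
$$2^\mu\eta^{\mu/2}=(4\eta)^{\mu/2}\le\kappa^{-\log_2(1/(4\eta))}. \tag{3}$$

**Lemma 12** *For every lock and key $\xi$, there is a restricted transducer of polynomial length with the following behavior. Its input consists of copies of the bits of $h$ ciphertexts and dummy zeros. If the ciphertexts decrypt to $u_1,\ldots,u_h$, it emits $\omega(1,u_1),\ldots,\omega(h,u_h)$ at designated layers, and nothing elsewhere. The length, the arrangement of the input and the designated layers do not depend on $\xi$ or $\eta$.*

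**Proof:** Identify the three states with $\mathbb F_3$, and put $\chi_i=(-1)^{\langle\zeta_i,(\xi,1)\rangle}\in\mathbb F_3$. Every function from $\{1,-1\}^\mu$ to $\mathbb F_3$ is a multilinear polynomial. The decrypted bit therefore equals
$$\sum_{I\subseteq\{1,\ldots,\mu\}}\gamma_I\chi_I,\qquad\text{where }\chi_I=\prod_{i\in I}\chi_i\text{ and }\gamma_I\in\mathbb F_3.$$

One pass over the ciphertext can multiply the state by $\chi_I$. It negates the state at each 1 of $\zeta_i$, for $i\in I$, whose coordinate in $(\xi,1)$ is also 1. Make such a pass, add $\gamma_I$, and make a second pass. Since $\chi_I^2=1$, the effect is
$$q\mapsto\chi_I(\chi_Iq+\gamma_I)=q+\gamma_I\chi_I.$$
Doing this for every $I$ takes state 0 to the decrypted bit. It uses $2^\mu(2\mu(\kappa+1)+1)$ steps, which is polynomial because $2^\mu\le8\kappa^2$.

Depending on one input bit, each step applies one of the maps $q$, $-q$, $q-1$ and $q+1$. The maps $\nu(q)=-q$ and $\lambda(q)=q-1$ are both allowed in a restricted transducer. The four required maps are, respectively,
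$$\lambda\lambda\lambda,\qquad\nu\nu\nu,\qquad\nu\nu\lambda,\qquad\nu\lambda\nu.$$
So each step can be replaced by three restricted layers that read copies of the same bit.

After decrypting ciphertext $j$, add a layer that emits $\omega(j,q)$ in state $q\in\{0,1\}$ and nothing in state 2. It sends 0 and 1 to 0, and sends 2 to 1. This layer is restricted, and it resets the state for the next ciphertext. •

We can now prove the main result.

**Theorem 13** *Assume LPN. Then no algorithm learns the complete tables of overshoot at most 2, even with the feature ordering known and all macros of polynomial length. This remains true under either of the following restrictions.*

(a) *Every feature has at most 7 values, and the teacher's solution of every problem in the support of $P$ is a shortest solution.*

(b) *Every feature has at most 12 values, and every macro has at most one early visit.*

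*If SIS is also assumed, it remains true under the following restriction.*

(c) *The domain is totally decomposable, every feature has at most $n$ values, and the operators are commuting permutations, closed under inverses.*

**Proof:** For (a), attach the dials with $W=3$ to the lock of Lemma 11(a). For (b), attach the staircase to the same lock. For (c), attach the dials with $W=3$ to the lock of Lemma 11(b), and add the inverses of the operators $a_k$.

For each key $\xi$, and each lock that has the table of condition 2, apply Lemma 7 or Lemma 9 to the transducer of Lemma 12. This gives a complete table of overshoot at most 2 with macros of polynomial length. The domain does not depend on $\xi$. Neither the domain nor the table depends on $\eta$.

*The distribution.* To generate a problem, choose $u$ uniformly and encrypt its bits. Arrange the ciphertexts into an input $x$ as in Lemma 12, and take the state $(X(x),y(u))$. Let $P_{\xi,\eta}$ be this distribution conditioned on all $h$ bits decrypting correctly.

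On its support, the teacher's solution is (1) or (2). By Lemma 12, this word can be computed from $x$, $u$ and the lock, without knowing $\xi$.

In case (a), every solution must use $a_k$ at least $3(x_k+1)$ times and must contain a solution of $y(u)$. By (1) and Lemma 11(a), the teacher's solution is therefore shortest. The other restrictions follow directly from the constructions.

*The noise rate.* Suppose that a learner exists, and run it with $\epsilon=\delta=1/4$. All the parameters in Definition 1 are bounded by polynomials in $\kappa$ that do not depend on $\eta$. So there is a constant $\alpha$, also independent of $\eta$, such that for large $\kappa$ both the learner and its output run within $\kappa^\alpha$ steps. In particular, the learner draws at most $\kappa^\alpha$ examples. Now choose a constant $\eta\in(0,1/4)$ so small that
$$(\kappa^\alpha+1)\,h\,\kappa^{-\log_2(1/(4\eta))}\longrightarrow0. \tag{4}$$

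*The distinguisher.* We are given strings that are either LPN samples at rate $\eta$ or uniform.

1. Generate a lock.
2. Generate $\kappa^\alpha$ training problems and one test problem, using the given strings for encryption and without any conditioning.
3. For each training problem, write down (1) or (2) with the emitted words $\omega(j,u_j)$.
4. Run the learner on these examples, and run its output on the test problem. Stop either run after $\kappa^\alpha$ steps.
5. Accept if the result solves the test problem.

Suppose the strings are LPN samples. With probability $1-o(1)$, the lock has the required table and, by (3) and (4), all ciphertexts decrypt correctly. Condition on these events, on the lock, and on $\xi$. The problems are then independent draws from $P_{\xi,\eta}$, and the training words are exactly the teacher's solutions. The distinguisher thus accepts with probability at least $(3/4)^2-o(1)$.

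Suppose instead that the strings are uniform. Then the ciphertexts of the test problem are uniform and independent of its string $u$. An algorithm given only the lock and $y(u)$ can simulate the entire experiment. It generates its own training examples and uses uniform strings as the test ciphertexts. If the test problem is solved, deleting the front-end operators from the solution leaves a solution of $y(u)$. By condition 3 of Definition 10, this has negligible probability.

The distinguisher is efficient and has advantage at least $1/2$ for large $\kappa$. This contradicts LPN. •

Parts (a) and (b) bound different relaxations of nonredundancy. If redundancy is counted in moves, Theorem 6 allows one, and under LPN two are too many. If it is counted in early visits, then under LPN even one per macro is too many.

## 6 Discussion and Related Work

Macro tables and serial decomposability are due to [Korf, 1985]. The learning model and Serial Parsing are due to [Tadepalli, 1991], and the guarantee for nonredundant tables is in [Tadepalli and Natarajan, 1996]. Theorem 3 contradicts the unrestricted statement in the first of these two papers, but not the restricted statement in the second. Theorem 6 extends the latter to a strictly larger class of teachers.

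The 1991 paper identifies optimal teachers as a likely difficulty, because their solutions need not come from a table. Theorem 13(a) exhibits a different difficulty. There the solutions are optimal and do come from a table, but the learner cannot see where the macros end. Related questions about hidden state and subroutines arise in the learning of rule-based strategies [Khardon, 1999].

The learnability of width-2 branching programs was proved in [Ergün *et al.*, 1995] and refined in [Bshouty *et al.*, 1996]. The greedy proof of Lemma 5 follows the decision list method of [Rivest, 1987]. Ergün *et al.* also show that learning width 3 would give algorithms for DNF and for a restricted form of parity with noise. By Theorem 8, imitation at overshoot 2 is therefore at least as hard as learning DNF, with no cryptographic assumption.

The cryptographic ingredients of Section 5 have earlier sources.

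- Deriving hardness of learning from a simple decryption function goes back to [Kearns and Valiant, 1994].
- The encryption is the usual LPN scheme with a repetition code; see [Gilbert *et al.*, 2008].
- Combining arithmetic modulo 2 and modulo 3 in width 3 appears in [Barrington, 1985] and is used cryptographically in [Boneh *et al.*, 2018].
- Choosing a parameter of the assumption after fixing the learner's exponent resembles the argument of [Daniely and Vardi, 2021].
- The second lock uses the subset-sum function of [Ajtai, 1996].

What this paper adds is the correspondence between overshoot and width, the algorithm that follows from it, and the tables that conceal a computation from a learner who sees every move and knows every operator.

The results have limits. The lower bound uses specially constructed domains and distributions, and it concerns learning from random examples only. It does not affect the published Eight Puzzle experiments or the proposal to learn by querying the teacher. Also, Theorem 6 gives nothing new for Eight Puzzle with the blank as first feature. Every move there displaces the blank, so a tail of length 1 is impossible.

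## 7 Conclusions

The macro table bias alone does not give the guarantee originally claimed for it. The learner also needs enough information about where the macros end. One redundant move per macro hides a single bit, whose effect can be learned in polynomial time. Two redundant moves hide three states. Assuming that parity with noise is hard at every constant noise rate, this suffices to prevent efficient learning of any problem solver.

It would be useful to know which natural problem distributions permit learning at larger overshoot, and how few marked boundaries a teacher must supply to make learning possible under all distributions.
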